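\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\title{\Large\bf A short proof for weighted Rawlsian and Leximin allocation of identical goods with strictly increasing utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that $m$ copies of one indivisible good are shared among $n$ agents, each having a positive entitlement and a strictly increasing utility function. Zaker proved that weighted maximin allocations of $t$ copies, for all $t\leq m$, can be found with $\mathcal{O}(mn\log n)$ operations and utility evaluations, and that they can be chosen weighted Leximin and weighted equitable up to any item (WEQX). We give a short self-contained proof. The maximin and WEQX properties are read directly from one sorted list. The Leximin property follows because the $t$ largest terms of a list have the largest sum. No continuity, surjectivity or inversion of the utilities is needed, and the recipients of the successive copies are found with $\mathcal{O}(n+m\log n)$ operations. The same method recovers Zaker's theorem on total weighted deficit for concave utilities.
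\end{abstract}

\section{Introduction and related literature}

Fair division asks how a resource should be shared by agents whose preferences and claims differ. In many applications the resource consists of interchangeable units, such as parliamentary seats, processors or doses of a vaccine, and only the number of units given to each agent matters. We use the model of Zaker \cite{Z}. Write $[n]=\{1,\ldots,n\}$. A $(1;F,W)$-scenario has $m\geq 1$ identical items and $n\geq 2$ agents $A_1,\ldots,A_n$, with positive entitlements $W=(w_1,\ldots,w_n)$ and utility functions $F=(f_1,\ldots,f_n)$. Each $f_i$ is a strictly increasing real function on the non-negative integers. The relative utility of $k$ items for $A_i$ is
$$r_i(k)=f_i(k)/w_i.$$
A $t$-allocation is a vector $y=(y_1,\ldots,y_n)$ of non-negative integers with sum $t$. As in \cite{Z}, an arithmetic operation, a comparison and an evaluation of $f_i$ at an integer each take one unit of time.

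{\bf Outline of the results.} Definitions and earlier work occupy the remainder of this section. Proposition \ref{sum} records a classical fact about sums. Theorem \ref{main} contains the main result of \cite{Z}, namely its Theorem 1 on maximin allocations together with its Propositions 6 and 9 on the Leximin and WEQX properties. The hypothesis of \cite{Z} that $f_i$ takes every value in $[0,f_i(m)]$ is dropped. Theorem \ref{deficit} recovers Theorem 2 of \cite{Z}, which minimizes total weighted deficit for concave utilities and decides whether a weighted equitable allocation exists.

\begin{defin}
An allocation $y$ is WEQ (weighted equitable) if $r_1(y_1)=\cdots=r_n(y_n)$. It is WEQX if $r_i(y_i)\geq r_j(y_j-1)$ for all $i,j$ with $y_j>0$.
\end{defin}

\begin{defin}
The weighted Rawlsian welfare of $y$ is $WR(y)=\min_i r_i(y_i)$. A $t$-allocation is weighted maximin if it maximizes $WR$ over all $t$-allocations.
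\end{defin}

\begin{defin}
The profile of $y$ is the sequence $r_1(y_1),\ldots,r_n(y_n)$ rearranged in non-decreasing order. A $t$-allocation is weighted Leximin if no $t$-allocation has a lexicographically larger profile.
\end{defin}

The rule that gives the next unit to a worst-off agent is classical. For $f_i(k)=k$ it is Adams' method of apportionment \cite{BY}. Jacobsen \cite{J} showed that marginal allocation solves a class of discrete min-max problems with one constraint, and Porteus and Yormark \cite{PY} gave a dual approach. We refer to \cite{IK} for the general theory and to \cite{L} for lexicographic objectives. Apportionment is treated as selection from a union of sorted sequences in \cite{CE,RW}. Viswanathan and Zick \cite[Theorem 6.3]{VZ} compute weighted Leximin allocations for matroid rank valuations, breaking ties in favor of the smaller weight. For $f_i(k)=k$ this is the tie rule used below. Their result rests on a general theorem about greedy rules \cite[Theorem 3.2]{VZ}, proved by choosing an extremal optimal allocation and exchanging goods.

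The proof in \cite{Z} starts from the divisible problem and studies the equation $\sum_i\lceil f_i^{-1}(\mu w_i)\rceil=m$. It merges the sequences $r_i(0),\ldots,r_i(m)$ in order to solve for $\mu$. Because of ties there may be no solution, so each of the three properties is proved in two cases. We keep the merged list of \cite{Z} and discard the equation, and the two cases disappear with it.

We borrow two further ideas. One is to write a separable objective as a sum of increments and select the best increments; see \cite{IK} and \cite[Theorem 6.2]{NN}. The other is to represent a lexicographic objective by a sum of rapidly varying penalties; see Frank and Murota \cite[Section 3.1]{FM}, who also note that such penalties are convex. The point of our proof is that the penalty stays convex after composition with \emph{any} strictly increasing utility, and that its increments are ordered by just two comparisons of relative utilities. Leximin optimality then needs no exchange argument, no induction on the number of items and no count of tied agents. This is the main saving over the earlier arguments. For the maximin property alone the classical argument is already brief, and our two-sentence proof is a condensed form of it. We claim no novelty for the greedy rule itself.

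\section{Steps and restricted utilitarian welfare}

A \emph{step} is a pair $(i,k)$, which stands for giving one more item to $A_i$ when $A_i$ holds $k$ items. An allocation $y$ \emph{uses} the steps $(i,k)$ with $0\leq k<y_i$. Thus a $t$-allocation uses exactly $t$ steps.

Given non-negative integers $c_1,\ldots,c_n$, a \emph{schedule} is a list of all steps $(i,k)$ with $0\leq k<c_i$, in which the steps of each agent appear in order of increasing $k$. For $t\leq\sum_i c_i$, the first $t$ terms of a schedule are exactly the steps used by one $t$-allocation, which we denote by $x^t$.

\begin{prop}\label{sum}
Let $h_1,\ldots,h_n$ be real functions, and call $h_i(k+1)-h_i(k)$ the gain of the step $(i,k)$. If the gains are non-increasing along a schedule, then $x^t$ maximizes $\sum_i h_i(y_i)$ over all $t$-allocations $y$ with $y_i\leq c_i$ for each $i$.
\end{prop}

\begin{proof}
By telescoping, $\sum_i h_i(y_i)-\sum_i h_i(0)$ is the total gain of the $t$ steps used by $y$. No $t$ steps have a larger total gain than the first $t$.
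\end{proof}

\section{Rawlsian and Leximin welfare}

We say that the step $(i,k)$ \emph{starts} at $r_i(k)$ and \emph{ends} at $r_i(k+1)$. Let $L$ be the list of the steps $(i,k)$ with $i\in[n]$ and $0\leq k\leq m$, sorted by increasing start. Among steps with the same start, a higher end comes first, and remaining ties are broken by the index of the agent. Since each $r_i$ is strictly increasing, $L$ is a schedule. Let $x^0,\ldots,x^m$ be the allocations that it defines.

\begin{thm}\label{main}
In every $(1;F,W)$-scenario, the following hold for each $t\in\{0,\ldots,m\}$.

(i) $x^t$ is weighted maximin, and $WR(x^t)$ is the start of the $(t+1)$-th step of $L$.

(ii) $x^t$ is WEQX.

(iii) $x^t$ is weighted Leximin.

The first $m$ steps of $L$ can be computed in time $\mathcal{O}(n+m\log n)$. Hence all the vectors $x^0,\ldots,x^m$ can be written out in time $\mathcal{O}(mn)$.
\end{thm}

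\begin{proof}
$(i)$ For any $t$-allocation $y$, the first unused step of $A_i$ is $(i,y_i)$, so $WR(y)$ is the least start of a step of $L$ that $y$ does not use. Since $y$ uses only $t$ steps, this is at most the start of the $(t+1)$-th step, with equality for $y=x^t$.

$(ii)$ If $x^t_j>0$, then $x^t$ uses $(j,x^t_j-1)$ and does not use $(i,x^t_i)$. The former step therefore comes earlier in $L$, and $r_j(x^t_j-1)\leq r_i(x^t_i)$.

$(iii)$ Let $v_1<v_2<\cdots$ be the finitely many numbers that occur as starts or ends in $L$, and put $\varphi(v_s)=(n+1)^{-s}$. For any two of these numbers,
\begin{equation}\label{rapid}
a<b\quad\Longrightarrow\quad\varphi(a)\geq(n+1)\varphi(b).
\end{equation}
Take $h_i(k)=-\varphi(r_i(k))$, so that a step from $a$ to $b$ has gain $\varphi(a)-\varphi(b)$. A later step, from $c$ to $d$, has no larger gain. Indeed, if $a=c$ then $b\geq d$, and if $a<c$ then (\ref{rapid}) gives $\varphi(a)-\varphi(b)\geq\varphi(a)/2\geq\varphi(c)$. By Proposition \ref{sum}, $x^t$ minimizes $\Phi(y)=\sum_i\varphi(r_i(y_i))$ over all $t$-allocations.

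Suppose that a $t$-allocation $y$ has a larger profile than $x^t$. Let $a<b$ be the entries of $x^t$ and $y$ at the first position where the profiles differ. The earlier entries cancel, and the remaining entries of $y$ are at least $b$. Hence $\Phi(x^t)-\Phi(y)\geq\varphi(a)-n\varphi(b)>0$, a contradiction.

Finally, $L$ is a merge of $n$ sorted lists. A heap holding the first unused step of each agent is built in time $\mathcal{O}(n)$ and yields each successive term of $L$ in time $\mathcal{O}(\log n)$.
\end{proof}

Part $(i)$ and the time bound already give Theorem 1 of \cite{Z}. Each $x^t$ is also Pareto optimal, because any other $t$-allocation gives some agent fewer items. The function $\varphi$ occurs only in the proof, and the algorithm is the following.

{\bf Name:} Merged Steps\\
{\bf Input:} A $(1;F,W)$-scenario with $m$ items\\
{\bf Output:} Recipients $i_1,\ldots,i_m$, the first $t$ of which determine $x^t$

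1. $x\leftarrow(0,\ldots,0)$\\
2. {\bf for} $t=1,\ldots,m$ {\bf do}\\
3. \qquad let $i_t$ be the index $i$ with lexicographically least $\big(r_i(x_i),-r_i(x_i+1),i\big)$\\
4. \qquad $x_{i_t}\leftarrow x_{i_t}+1$\\
5. {\bf end for}\\
6. {\bf return} $i_1,\ldots,i_m$

Figure \ref{example} shows the beginning of $L$ for $f_1(k)=k^2$, $f_2(k)=4k$, $W=(1,2)$ and $m=5$. The first five steps give $x^5=(3,2)$, with profile $(4,9)$. The maximin value $4$ is the start of the sixth step. Interchanging the fifth and sixth steps gives the allocation $(2,3)$, with profile $(4,6)$, which is maximin but not Leximin. So the tie rule is needed for $(iii)$.

\begin{figure}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c||c|}
\hline
position & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
agent & $A_2$ & $A_1$ & $A_1$ & $A_2$ & $A_1$ & $A_2$\\
\hline
start & 0 & 0 & 1 & 2 & 4 & \fbox{4}\\
\hline
end & 2 & 1 & 4 & 4 & 9 & 6\\
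\hline
\end{tabular}
\caption{The first six steps of $L$, with the maximin value for five items boxed}\label{example}
\end{center}
\end{figure}

\section{Equitability and total weighted deficit}

Call $p$ a \emph{pivot} of an $m$-allocation $y$ if $r_p(y_p)=\max_i r_i(y_i)$. The total weighted deficit of $y$ with respect to $p$, introduced in \cite{Z}, is
$${\sf twd}_p(y)=\sum_{i\neq p}\big(w_if_p(y_p)-w_pf_i(y_i)\big).$$
Let $\Psi_p$ be its minimum over the $m$-allocations with pivot $p$, or $+\infty$ if there are none. Put $\Psi=\min_p\Psi_p$. In \cite{Z}, these quantities are used to count the coins paid as compensation to reach equitability. A utility function $f_i$ is concave if $f_i(k+1)-f_i(k)$ is non-increasing in $k$.

\begin{thm}\label{deficit}
Let $S$ be a $(1;F,W)$-scenario and put $T=n+m\log n$.

(i) If every $f_i$ is concave, then each $\Psi_p$ can be computed in time $\mathcal{O}(mT)$.

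(ii) If every $f_i$ is concave, then an allocation and a pivot attaining $\Psi$ can be computed in time $\mathcal{O}(nmT)$.

(iii) With or without concavity, $S$ has a WEQ $m$-allocation if and only if the allocation $x^m$ of Theorem \ref{main} is WEQ. This can be decided in time $\mathcal{O}(T)$.
\end{thm}

\begin{proof}
$(i)$ Fix $y_p=s\in\{0,\ldots,m\}$. Minimizing ${\sf twd}_p$ now means maximizing $\sum_{i\neq p}f_i(y_i)$, subject to $\sum_{i\neq p}y_i=m-s$ and $r_i(y_i)\leq r_p(s)$ for all $i\neq p$. Discard $s$ if some $r_i(0)$ exceeds $r_p(s)$. Otherwise the inequalities read $y_i\leq c_i$, where $c_i$ is the largest $k\leq m$ with $r_i(k)\leq r_p(s)$.

Take $h_i=f_i$ for $i\neq p$. By concavity, the steps of each agent are already sorted by non-increasing gain, so merging them gives a schedule as in Proposition \ref{sum}. If it has fewer than $m-s$ steps, then $s$ is infeasible. If not, its first $m-s$ steps give an optimal solution. A heap finds these steps, or runs empty, in time $\mathcal{O}(T)$. The $c_i$ need not be computed in advance, since it suffices to insert a step only when its end is at most $r_p(s)$. Taking the best of the $m+1$ values of $s$ gives $\Psi_p$.

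$(ii)$ Run this procedure for each $p\in[n]$ and keep the best allocation found.

$(iii)$ Suppose that $y$ is a WEQ $m$-allocation with common relative utility $\lambda$. Then $y$ uses exactly the steps that start below $\lambda$. These form an initial segment of $L$, so $y=x^m$. The converse is immediate, and the time bound follows from Theorem \ref{main}.
\end{proof}

Since $T=\mathcal{O}(nm)$, parts $(i)$ and $(ii)$ imply the bounds $\mathcal{O}(nm^2)$ and $\mathcal{O}(n^2m^2)$ of \cite[Theorem 2]{Z}.

\end{document}
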